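# Exact Oracle Inequalities for Optimal Dyadic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the optimal dyadic decision tree (ODT) satisfies an oracle inequality with leading constant 1, for square and Kullback-Leibler losses and for every distribution of the data. The estimator and its algorithm are unchanged. For square loss in dimension $d\ge2$, with at most $K$ cuts per direction, a penalty per leaf of order $d^2\log^2(K+1)/n$ is sufficient, and order $d\log^{3/2}(K+1)/n$ is needed.

## 1 Introduction

In this work, we ask how closely a single penalized decision tree can follow the best tree. The ODT of Blanchard, Schäfer, Rozenholc and Müller [6] exactly minimizes the empirical loss plus $\gamma$ times the number of leaves. Their main theorem bounds its excess loss by twice the best tradeoff between approximation error and penalty. They observe that the factor 2 can be lowered towards 1, but that the penalty required by their proof then grows without bound. We show that, for square and logarithmic losses, a moderate penalty already gives the constant 1.

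Oracle inequalities for optimal trees go back to Donoho [10]; see also [16] for classification. The closest recent results are those of Chatterjee and Goswami [9, Theorem 2.1] for fixed design, and of Xu, Ghosh and Tan [20, Section 3.1] for random design and arbitrary cuts. Both reach a constant $1+\varepsilon$ with a penalty proportional to $1/\varepsilon$. When the approximation error is of order one, even the best choice of $\varepsilon$ leaves a remainder of order at least $n^{-1/2}$.

Constant 1 with a remainder of order $1/n$ is known for nested models, by a theorem of Bartlett [4]. It is also known for aggregation procedures [2, 5, 8]. These need smaller remainders than ours, but they return mixtures of trees. For selection among arbitrary candidates it is impossible [8, 13]. Dyadic trees are far from nested, since two trees with $D$ leaves may have a common refinement with $D^2$ leaves. To our knowledge, an inequality with constant 1 and a fast remainder was not known for the ODT when $d\ge2$.

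Our proof rests on a dichotomy. If two nearly optimal trees predict differently, then either merging them would be profitable, or many of their cells cross. Crossing cells cannot belong to the same tree, so each crossing carries information about the selected tree. We show that only about $d\log(K+1)$ bits per leaf can be relevant in this way.

Several tools are borrowed. Comparing two models inside a larger convex one is the idea of [4]. Chaining with entropies follows [1, 3], and controlling all scales by one bounded functional is Talagrand's device [18]. Our questioning procedure is related to the container method [14] and to entropy increment arguments [19]. The marking of nodes in Lemma 3 comes from parallel tree contraction [12]. The lower bound combines a Gaussian limit, in the spirit of [15], with the construction of Dudley and Shor for lower layers [11, 17].

Section 2 fixes the setting. Section 3 states the oracle inequality and the lower bound, and Section 4 lists what remains open. Proofs are in the appendix.

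## 2 Estimator: Setup and notation

We observe $n\ge2$ independent copies of $(X,Y)\in[0,1)^d\times\{1,\dots,S\}$, or of $X$ alone, with unknown distribution $P$. The empirical distribution is $P_n$. The letters $c,C$ denote positive universal constants.

### 2.1 Dyadic decision trees

Fix an integer $K\ge1$. A *cell* is a product of intervals $[a_i2^{-s_i},(a_i+1)2^{-s_i})\subseteq[0,1)$, with integers $a_i$ and $0\le s_i\le K$. Its *shape* is $(s_1,\dots,s_d)$. Cells of the same shape are equal or disjoint, and each point lies in
$$\Lambda=(K+1)^d$$
cells. We write $\Lambda(m)$ for the number of shapes with $\sum_is_i\le m$.

A *tree* $T$ is obtained from $[0,1)^d$ by recursively halving cells in arbitrary directions. We write $u\in T$ if the cell $u$ is a node, and $|T|$ for the number of leaves. There are at most $(4d)^{D-1}$ trees with $D$ leaves, so
$$\sum_T(8d)^{-|T|}\le1.\tag{1}$$

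Two cells *cross* if they meet and neither contains the other. Nodes of one tree never cross. Given a cell $b$, the cut at a node $v$ either halves $v\cap b$ or leaves it on one side. Thus a tree induces a dyadic tree on $b$, its *trace*. Grafting the trace of $T'$ on every leaf of $T$ gives the common refinement $T\vee T'$, whose leaves are the nonempty intersections of leaves.

### 2.2 Loss functions and model selection

We keep the numbering of [6]:

- **(2a)** square loss $\ell(f,x,y)=\|f(x,\cdot)-\bar y\|^2$ for conditional class probabilities, where $\bar y$ is the $y$-th basis vector of $\mathbb R^S$;
- **(2b)** logarithmic loss $-\log f(x,y)$ for conditional class probabilities, with $S\le n^2$;
- **(3)** logarithmic loss $-\log f(x)$ for densities, $P$ having a density.

The excess loss over the true function $f^*$ is $L(f)=P(\ell(f)-\ell(f^*))$. It is a squared $L^2$ distance in case (2a) and a Kullback-Leibler divergence otherwise.

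Let $\mathcal C_T$ be the set of conditional distributions, or of densities, that are constant on the leaves of $T$. Let $\widehat f_T$ minimize $P_n\ell$ on $\mathcal C_T$, and put
$$\widehat T\in\operatorname*{Arg\,Min}_T\big(P_n\ell(\widehat f_T)+\gamma|T|\big),\qquad \widehat f=(1-\tau)\widehat f_{\widehat T}+\tau f_{\rm unif}.\tag{2}$$
Here $f_{\rm unif}$ is the uniform conditional distribution or density. As in [6], $\tau$ equals $0$, $Sn^{-3}$ and $n^{-3}$ in the three cases. For logarithmic losses, [6] also redraws each label or observation with probability $n^{-3}$. Our results hold with or without that step.

## 3 Statistical guarantees

### 3.1 Oracle-type inequalities

For $\varepsilon\in[0,1]$, with $1/0=\infty$, define
$$\Gamma_\varepsilon=\min\Bigg\{d^2\log^2(K+1),\ \Bigg(\sum_{j\ge0:\ 2^j\le\min(n,1/\varepsilon)}\sqrt{\log\Lambda(2^j)}\Bigg)^2\Bigg\}.\tag{3}$$

**Theorem 1.** *For every $P$ and every $\varepsilon\in[0,1]$, including $\varepsilon=0$, the estimator (2) satisfies*
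$$E\,L(\widehat f)\le\min_T\inf_{f\in\mathcal C_T}\big((1+\varepsilon)L(f)+2\gamma|T|\big)\tag{4}$$
*under the following conditions:*

- **Case (2a):** $\gamma\ge C\,\Gamma_\varepsilon/n$.
- **Case (2b):** $\gamma\ge C(S+\Gamma_\varepsilon)\log(n)/n$.
- **Case (3):** $\gamma\ge C(dK+\log n)\,\Gamma_\varepsilon/n$.

**Remarks and comments.**

- Since $\Gamma_1\le\log(d+1)$, the choice $\varepsilon=1$ contains the corresponding cases of the theorem of [6]. It also removes the term $S^2$ from their condition for square loss.

- The bound $\Gamma_0\le d^2\log^2(K+1)$ does not involve $n$. Take $d$ fixed and $K=O(\log n)$, as recommended in [6]. Passing from constant 2 to constant 1 then multiplies the required penalty by only $O((\log\log n)^2)$.

- We have $\log\Lambda(m)\le m\log(d+1)$ and $\log\Lambda(m)\le d\log(1+\min(m,K))$. Hence
$$\Gamma_\varepsilon\le C\min\big\{\varepsilon^{-1}\log(d+1),\ d\log^3(2/\varepsilon),\ d\log(K+1)\log^2n\big\}.$$
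The first term is the classical dependence on $\varepsilon$. The second is exponentially smaller in fixed dimension, uniformly in $K$.

- The remaining case of [6], classification loss, admits no such result. Put masses $\frac12\pm\frac1{8\sqrt n}$ on two points of one smallest cell, with opposite deterministic labels. The identifiability assumption of [6] holds with $\eta_0=1$, and every tree gives both points the same label. By Le Cam's two-point bound, for one of the two signs any rule picks the worse label with probability at least $c$. It then loses $c/\sqrt n$ against the best one-leaf tree.

### 3.2 How large the penalty must be

Constant 2 requires only $n\gamma\ge C\log(d+1)$ for square loss. The next result shows that constant 1 requires more, in both $d$ and $K$.

**Theorem 2.** *Consider square loss with $S=2$ and $\gamma=\kappa/n$. Let $\varepsilon\in[0,1]$ and $\alpha\ge1$. Let $g\le d/2$ and $k\le K$ be positive integers with $\varepsilon gk\le1$. If*
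$$32\log(16d)\le\kappa\le c\,\alpha^{-2}g\log^{3/2}(2k),\tag{5}$$
*then for every large enough $n$ there is a distribution $P$ such that*
$$E\,L(\widehat f)>\min_T\inf_{f\in\mathcal C_T}\big((1+\varepsilon)L(f)+\alpha\gamma|T|\big).$$

**Comments.** Let $\kappa^*(d,K)$ be the threshold for $n\gamma$ above which (4) holds with $\varepsilon=0$, for square loss and all $n$ and $P$. Take $g=\lfloor d/2\rfloor$ and $k=K$. If $d\ge2$ and $d+K$ exceeds a universal constant, the two theorems give
$$c\,d\log^{3/2}(K+1)\le\kappa^*(d,K)\le C\,d^2\log^2(K+1).$$
Similarly, for fixed $d\ge2$, small $\varepsilon$ and $K\ge1/\varepsilon$, the threshold for constant $1+\varepsilon$ has order between $\log^{3/2}(1/\varepsilon)$ and $\log^3(1/\varepsilon)$.

## 4 Discussion

For square and logarithmic losses, exact search over dyadic trees gives the leading constant usually obtained by aggregation, while still returning one tree. In fixed dimension and for square loss, we have located the necessary penalty up to a factor $\sqrt{\log K}$. We have not closed this gap, nor the gap between $d$ and $d^2$. The lower bound is asymptotic in $n$ for fixed $K$. We make no optimality claim for the additional factors in cases (2b) and (3), which are those of [6].

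## A Proofs of the theorems

Write $\nu_n=P-P_n$, and $\|\cdot\|_P$ for the norm of $L^2(P)$. Theorem 1 follows from a general statement about convex models indexed by trees.

**Theorem 3.** *Let the $\mathcal F_T$ be compact convex finite-dimensional models, with $\mathcal F_T\subseteq\mathcal F_{T'}$ whenever the partition of $T'$ refines that of $T$. Let $\ell$ be convex and continuous in $f$. Let $L(f)$ equal $P\ell(f)$ plus a constant, with $L\ge0$ on the models. Let $f_T$ minimize $L$ on $\mathcal F_T$, and put $\ell_T=\ell(f_T)$ and $L_T=L(f_T)$. Assume that, for some $R>0$ and $Q\ge1$:*

- **(H1)** *$|\ell(f)-\ell(f')|\le R$ for all $f,f'$ in the union of the models;*
- **(H2)** *$\|\ell(f)-\ell_T\|_P^2\le R(L(f)-L_T)$ for $f\in\mathcal F_T$;*
- **(H3)** *$E\sup\{\nu_n(\ell(f)-\ell_T):f\in\mathcal F_T,\ L(f)-L_T\le r\}\le\sqrt{2RQr|T|/n}$ for all $r>0$;*
- **(H4)** *the restriction of $\ell_T$ to observations with $x$ in a leaf $b$ depends only on $b$.*

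*Suppose that $\widehat f\in\mathcal F_{\widehat T}$ satisfies, for all $T$ and $f\in\mathcal F_T$,*
$$P_n\ell(\widehat f)+\gamma|\widehat T|\le P_n\ell(f)+\gamma|T|+R/n.\tag{6}$$
*There is a universal $C_0$ such that, if $\gamma\ge C_0R(Q+\Gamma_\varepsilon)/n$, then*
$$E\,L(\widehat f)\le\min_T\big((1+\varepsilon)L_T+2\gamma|T|\big)-\gamma/2.$$

**Proof of Theorem 1, case (2a).** Take $\mathcal F_T=\mathcal C_T$, $R=8$ and $Q=1$. On a leaf $b$, the function $f_T$ equals $\mu_b=E[\bar Y\mid X\in b]$, with a fixed value on null cells. So (H1), (H4) and (6) hold. Put $h=f-f_T$. Then $L(f)-L_T=E\|h(X)\|^2$ and $|\ell(f)-\ell_T|\le2\sqrt2\|h\|$, which gives (H2).

If $h_b$ is the value of $h$ on $b$, then $\|h_b\|\le\sqrt2$ and
$$\nu_n(\ell(f)-\ell_T)=\sum_b\Big(\|h_b\|^2\,\nu_n1_b-2\big\langle h_b,\nu_n[1_b(\bar Y-\mu_b)]\big\rangle\Big).$$
By Cauchy-Schwarz, the square of the supremum in (H3) is at most
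$$r\sum_{b:P(b)>0}P(b)^{-1}\Big(4(\nu_n1_b)^2+8\big\|\nu_n[1_b(\bar Y-\mu_b)]\big\|^2\Big).$$
Its expectation is at most $12r|T|/n$, which proves (H3). □

**Proof of Theorem 1, cases (2b) and (3).** The verifications follow those of [6]. Take $\mathcal F_T=(1-\tau)\mathcal C_T+\tau f_{\rm unif}$. Set $(R,Q)=(2+3\log n,\,S)$ in case (2b) and $(R,Q)=(2+3\log n+dK,\,1)$ in case (3). All values of the loss on these models lie in an interval of length $R-2$, so (H1) holds. We may assume that $L$ is finite on the models, since otherwise the right side of (4) is infinite. Mixing with $f_{\rm unif}$ raises the loss pointwise by at most $-\log(1-\tau)\le R/n$. This gives (6), and also $L_T\le\inf_{\mathcal C_T}L+R/n$.

Let $\xi=\ell(f)-\ell_T$ with $f\in\mathcal F_T$. First-order optimality of $f_T$ reads $Pe^{-\xi}\le1$. Since $e^{-t}-1+t\ge t^2/(2+|t|)$, we get $P\xi\ge P\xi^2/R$, which is (H2). The functions $\xi$ lie in a linear space of dimension at most $Q|T|$. Expansion in an orthonormal basis and Cauchy-Schwarz then give (H3).

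In case (2b), the minimization defining $f_T$ is separate on each leaf, so (H4) holds and Theorem 3 applies.

In case (3), apply Theorem 3 to a sample from $P'=(1-\tau)P+\tau\lambda$, where $\lambda$ is Lebesgue measure. The checks above remain valid under $P'$. The minimizer now equals $P'(b)/\lambda(b)$ on $b$, so (H4) holds. Use $L'(f)=P'\ell(f)-P\ell(f^*)+\tau R$, which satisfies $L\le L'\le L+2\tau R$ on the models. Samples from $P$ and $P'$ can be coupled to differ with probability at most $n^{-2}$, so the expected losses differ by at most $R/n^2$.

The optional redrawing of [6] likewise costs at most $R/n^2$. All these errors add up to at most $8R/n\le\gamma/2$. □

**Proof of Theorem 3.** Let $T_0$ minimize $(1+\varepsilon)L_T+2\gamma|T|$. Put $D=|T_0|$ and $L_0=L_{T_0}$. Comparison with the one-leaf tree gives $D-1\le R/\gamma<n$, so $D\le n$. Minimality and $L\ge0$ give
$$L_0-L_T\le\min(2\gamma|T|,\,L_0)\quad\text{for every }T.\tag{7}$$
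Set
$$N=D+E|\widehat T|,\qquad\Delta=(E\,L(\widehat f)-L_0)_+,\qquad w=\Delta+\gamma N+\varepsilon L_0.$$
Note that $EL_{\widehat T}-L_0\le\Delta$.

*Estimation inside a model.* We use Bousquet's inequality [7] in the following form. Let $Z=\sup_\xi\nu_n\xi$ over a separable class containing $0$, with $|\xi|\le R$ and $P\xi^2\le v$. Then $Z\le2EZ+\sqrt{2vt/n}+3Rt/n$ with probability at least $1-e^{-t}$.

Apply it to the supremum in (H3), with $t=x+|T|\log(8d)$, $r=r_T=100R(Q|T|+t)/n$ and $v=Rr_T$. By (1), with probability at least $1-e^{-x}$, each of these suprema is at most $r_T/2$.

On this event, $L(\widehat f)-L_{\widehat T}\le r_{\widehat T}$. Otherwise some $f$ on the segment from $f_{\widehat T}$ to $\widehat f$ would have $L(f)-L_{\widehat T}=r_{\widehat T}$, and so $P_n(\ell(f)-\ell_{\widehat T})\ge r_{\widehat T}/2>R/n$. By convexity the same would hold for $\widehat f$, contradicting (6). Thus $\nu_n(\ell(\widehat f)-\ell_{\widehat T})\le r_{\widehat T}/2$. Integrating in $x$,
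$$E\,\nu_n(\ell(\widehat f)-\ell_{\widehat T})\le CR(Q+\log(8d))N/n\le\gamma N/10.\tag{8}$$

*Selection of the tree.* Call a *chain* a sequence of σ-fields $\sigma(\widehat T)=\mathcal G_0\supseteq\dots\supseteq\mathcal G_J$ with $\mathcal G_J$ trivial. Let $H_j$ be the Shannon entropy of the atoms of $\mathcal G_j$. Define
$$g_j(z)=E[\ell_{\widehat T}(z)\mid\mathcal G_j],\qquad V_j=E\|\ell_{\widehat T}-g_j\|_P^2.$$
By (1), $H_0\le N\log(8d)$.

Let $\xi_A$ be the value of $g_j-g_{j+1}$ on the atom $A$ of $\mathcal G_j$. It is a deterministic function with $|\xi_A|\le R$. Since $e^t\le1+t+t^2$ for $|t|\le1$, for $0<\theta\le1/R$ we have
$$E\sum_A\Pr(A)\exp\big(n\theta\,\nu_n\xi_A-n\theta^2P\xi_A^2\big)\le1.$$
Keep only the term of the realized atom and use Jensen's inequality. This gives $E\nu_n(g_j-g_{j+1})\le\theta V_{j+1}+H_j/(n\theta)$. Optimizing in $\theta$ and using $E\nu_ng_J=0$,
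$$E\,\nu_n\ell_{\widehat T}\le\sum_{j<J}\Big(2\sqrt{V_{j+1}H_j/n}+RH_j/n\Big).\tag{9}$$
Lemmas 2 and 3 below show that, for $\Gamma$ equal to either term in (3), some chain satisfies
$$\sum_{j<J}\sqrt{V_{j+1}H_j}\le C\sqrt{RwN\Gamma},\qquad\sum_{j<J}H_j\le CN\Gamma.\tag{10}$$
Since $RN\Gamma_\varepsilon/n\le w/C_0$, we obtain $E\nu_n\ell_{\widehat T}\le w/10$ for $C_0$ large enough.

*Conclusion.* Apply (6) to $f_{T_0}$ and take expectations. With (8) and $R/n\le\gamma/10$, this yields
$$E\,L(\widehat f)-L_0\le\gamma D-\gamma E|\widehat T|+\tfrac1{10}(\gamma+\gamma N+w)\le\tfrac{13}{10}\gamma D+\tfrac1{10}(\Delta+\varepsilon L_0).$$
Hence $\Delta\le\frac32\gamma D+\varepsilon L_0$, which proves the theorem. □

The next three lemmas use the notation of this proof.

**Lemma 1.** *For all trees $T,T'$,*
$$\|\ell_T-\ell_{T'}\|_P^2\le2R(L_T+L_{T'}-2L_0)+4R\min(2\gamma|T\vee T'|,\,L_0).\tag{11}$$
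*Let $U\subseteq T$ and $U'\subseteq T'$ be sets of nodes closed under taking ancestors. Let $G$ be the union of the leaves of $T$ that belong to $U$, and define $G'$ likewise. Let $\operatorname{cr}(U,U')$ count the crossing pairs in $U\times U'$. Then*
$$\|(\ell_T-\ell_{T'})1_{G\cap G'}\|_P^2\le2R(L_T+L_{T'}-2L_0)+12R\gamma\big(|T|+|T'|+\operatorname{cr}(U,U')\big).\tag{12}$$

*Proof.* If $T_1$ refines $T$, then (H2) and (7) give
$$\|\ell_T-\ell_{T_1}\|_P^2\le R\big(L_T-L_0+\min(2\gamma|T_1|,L_0)\big).$$
Passing through $T\vee T'$ proves (11).

For (12), keep in $T'$ only the cuts made at nodes of $U'$. Graft the trace of this tree on each leaf $b\in U$ of $T$, and call the result $T_1$. One leaf is added for each pair $(b,v)$ with $v\in U'$ such that $b$ meets both children of $v$. For such a pair, one of three things holds:

- $b$ and $v$ cross;
- $v\subseteq b$, and then $v$ determines $b$;
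- $b\subseteq v$, and then $v$ is the smallest node of $T'$ containing $b$.

Therefore $|T_1|\le2|T|+|T'|+\operatorname{cr}(U,U')$. Define a refinement $T_1'$ of $T'$ symmetrically. On $G\cap G'$ the trees $T_1$ and $T_1'$ have the same leaves, so $\ell_{T_1}=\ell_{T_1'}$ there by (H4). Passing through these two functions proves (12). □

**Lemma 2.** *Some chain satisfies (10) with $\Gamma=\log^2\Lambda$.*

*Proof.* Put $\delta=1/(2\Lambda)$ and, for $p\in[0,1]$,
$$\varphi(p)=p\log\frac{1+\delta}{p+\delta},\qquad\psi(p)=\frac{p^2}{p+\delta}.$$
The function $\psi$ is increasing and convex. It satisfies $\psi(p)\le p$ and $\psi(p/2)\ge\psi(p)/4$, and $p\le2\psi(p)$ when $p\ge\delta$.

Let $\beta(a,p)=\varphi(p)+\varphi'(p)(a-p)-\varphi(a)$. Since $-\varphi''(s)\ge1/(s+\delta)$, the function $\beta$ is nonnegative and convex in $a$. Taylor's formula gives
$$\beta(a,p)\ge\frac{\psi(p)}8\ \ \text{ if }a\le\frac p2,\qquad\beta(a,p)\ge\frac p{p+\delta}\,a\Big(\log\frac ap-1\Big)\ \ \text{ if }a\ge p>0.\tag{13}$$

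For an event $A\in\sigma(\widehat T)$ of positive probability and a cell $u$, define
$$p_A(u)=\Pr(u\in\widehat T\mid A),\qquad\deg_A(u)=\sum_{v\text{ crossing }u}\psi(p_A(v)).$$
The *potential* of $A$ is $\sum_u\varphi(p_A(u))$. Splitting $A$ into events $A_i$ lowers the average potential by
$$\sum_i\Pr(A_i\mid A)\sum_u\beta(p_{A_i}(u),p_A(u))\ge0.$$
For a chain, write $p_j$ and $\deg_j$ for the values on the realized atom of $\mathcal G_j$, and $\Phi_j$ for the expected potential. A tree has fewer than $2|T|$ nodes, so
$$0=\Phi_0\le\dots\le\Phi_J\le2N\log(1+2\Lambda).$$

*Step 1: the chain and its entropy.* Let $J=dK$ and $m_j=160^j$. Start from the trivial $\mathcal G_J$. For $j=J-1,\dots,1$, we obtain $\mathcal G_j$ from $\mathcal G_{j+1}$ by asking yes/no questions about $\widehat T$.

Write $m=m_j$, and let $A$ be the current atom. Call a cell $u$ *heavy* if $\sum_{v\subseteq u}p_A(v)\ge m$. Let $h(q)\le q\log(e/q)$ be the binary entropy. As long as possible, ask a question of one of two types, chosen by a fixed rule:

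- (I) Does $B$ hold? Here $B\subset A$ has $q=\Pr(B\mid A)\in(0,1)$, and the split lowers the average potential by at least $m\,h(q)$.
- (II) Is $v\in\widehat T$? Here $v$ is a half of a heavy cell and $0<p_A(v)<\Lambda^{-6}$.

The procedure ends because there are finitely many trees. By the chain rule, $H_j-H_{j+1}$ is the expected sum of the entropies of the answers. Type (I) contributes at most $(\Phi_{j+1}-\Phi_j)/m$.

Along the questions, $\sum_{v\subseteq u}p_A(v)$ is a nonnegative martingale. Each cell lies in at most $\Lambda$ cells. By Doob's inequality, the expected number of cells that are ever heavy during this stage is therefore at most $2\Lambda N/m$. Each has at most $2d\le\Lambda$ halves, and each half is asked about at most once. Since $h(\Lambda^{-6})\le2\Lambda^{-3}$, type (II) contributes at most $4N/(\Lambda m)$. Using $J\le\Lambda$ and the geometric growth of $m_j$,
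$$\sum_{j<J}m_jH_j\le H_0+2\sum_{j=1}^{J-1}m_j(H_j-H_{j+1})\le CN\log\Lambda.\tag{14}$$

*Step 2: degrees.* Let $A$ be an atom of $\mathcal G_j$ with $1\le j\le J$, and let $m=m_j$. We claim that, for every event $B\subseteq A$ in $\sigma(\widehat T)$ with $q=\Pr(B\mid A)>0$,
$$\deg_B(u)\le\tfrac18\deg_A(u)\ \Longrightarrow\ \deg_A(u)\le16m\log(e/q).\tag{15}$$
We also claim that
$$p_A(u)>0\ \Longrightarrow\ \deg_A(u)\le Cm\log\Lambda.\tag{16}$$
Both are trivial for $j=J$, since all degrees are at most $2^{dK+1}\le m_J$. Let $j<J$.

In (15) we may assume $\deg_A(u)>0$, so that $q<1$. The cells $v$ with $p_B(v)>p_A(v)/2$ carry at most half of $\deg_A(u)$. By (13), the remaining cells make the split along $B$ lower the potential by at least $q\deg_A(u)/16$. No question of type (I) is left, so this is less than $mq\log(e/q)$. This proves (15).

For (16), take a tree containing $u$ that has positive probability given $A$. On its path from the root to $u$, let $u_1$ be the first node that is not heavy or equals $u$. If $u_1$ is the root, its degree is zero. Otherwise $p_A(u_1)\ge\Lambda^{-6}$, because no question of type (II) is left. The event $B=A\cap\{u_1\in\widehat T\}$ has $\deg_B(u_1)=0$, so (15) gives $\deg_A(u_1)\le16m\log(e\Lambda^6)$. If $u_1\ne u$, every cell crossing $u$ either crosses $u_1$ or lies inside it. Hence $\deg_A(u)\le\deg_A(u_1)+m$, which proves (16).

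*Step 3: crossings.* Put $\Xi_j=E\sum_u\psi(p_j(u))\deg_j(u)$. Then $\Xi_0=0$. We show that
$$\Xi_j\le80\,\Xi_{j-1}+Cm_j(\Phi_j-\Phi_{j-1}).\tag{17}$$
Work conditionally on an atom of $\mathcal G_j$, and write $m=m_j$. Unprimed quantities refer to $\mathcal G_j$ and primed ones to $\mathcal G_{j-1}$. Set $\psi_u=\psi(p(u))$, $\psi_u'=\psi(p'(u))$ and $\beta_u=E\beta(p'(u),p(u))$. The mean of $\sum_u\beta_u$ over the atoms is $\Phi_j-\Phi_{j-1}$. Cells with $p(u)=0$ contribute nothing and are ignored.

First consider crossing pairs whose two degrees are below $96m$. Let $e_u=\Pr(p'(u)\le p(u)/2)$. By (13), $\psi_ue_u\le8\beta_u$. Moreover,
$$\psi_u\psi_v(1-e_u-e_v)\le16E[\psi_u'\psi_v'].$$
The sum of $\psi_u\psi_v$ over these ordered pairs is thus at most $16E\sum_u\psi_u'\deg'(u)+Cm\sum_u\beta_u$.

Next let $\deg(u)=16mt$ with $t\ge6$. Put $B=\{\deg'(u)\le\deg(u)/8\}$ and $q=\Pr(B)$. There are two possibilities.

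- If $E[p'(u)1_{B^c}]\ge p(u)/2$, Jensen's inequality gives
$$E[\psi_u'\deg'(u)]\ge\tfrac18\deg(u)\,\psi(p(u)/2)\ge\tfrac1{32}\psi_u\deg(u).$$
- Otherwise $q\,p_B(u)>p(u)/2$. Convexity of $\psi$ gives $\deg_B(u)\le\deg(u)/8$, so $t\le\log(e/q)$ by (15). Hence $p_B(u)/p(u)\ge e^{t-2}$. By convexity of $\beta$ and (13),
$$\beta_u\ge q\,\beta(p_B(u),p(u))\ge\tfrac12\psi_u(t-3)\ge\tfrac14\psi_ut.$$

In both cases $\psi_u\deg(u)\le32E[\psi_u'\deg'(u)]+64m\beta_u$. The ordered pairs containing such a cell weigh at most twice the sum of the left sides. This proves (17). Dividing by $m_j$ and summing over $j$ gives
$$\sum_{j=1}^J\Xi_j/m_j\le CN\log\Lambda.\tag{18}$$

*Step 4: variances.* Fix $j\ge1$, and let $T'$ be a conditionally independent copy of $\widehat T$ given $\mathcal G_j$. Let $U$ consist of the nodes of $\widehat T$ which, together with all their ancestors, have $p_{j-1}\ge\delta$. Define $U'\subseteq T'$ in the same way using $p_j$, and take $G,G'$ as in Lemma 1. A point $x$ lies in $\Lambda$ cells, so
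$$\Pr(x\notin G\mid\mathcal G_{j-1},T')\le\Lambda\delta=\tfrac12,\qquad\Pr(x\notin G'\mid\mathcal G_j)\le\tfrac12.$$
Consequently, at each fixed observation $z$,
$$E\big[(g_{j-1}-\ell_{T'})^21_G1_{G'}\big]\ge\tfrac12E\big[(g_{j-1}-\ell_{T'})^21_{G'}\big]\ge\tfrac14E\operatorname{Var}(g_{j-1}\mid\mathcal G_j).$$
The second inequality uses the conditional independence of $T'$. Integrate in $z$, write $g_{j-1}-\ell_{T'}=(g_{j-1}-\ell_{\widehat T})+(\ell_{\widehat T}-\ell_{T'})$, and apply (12). We obtain
$$V_j-V_{j-1}\le8V_{j-1}+CR\big(w+\gamma E\operatorname{cr}(U,U')\big).$$

Let $\Psi_j=E\sum_u\psi(p_j(u))$, so that $0\le\Psi_j\le2N$. The difference $E[\psi(p_{j-1}(u))\mid\mathcal G_j]-\psi(p_j(u))$ is nonnegative, and it vanishes when $p_j(u)=0$. By (16),
$$E\operatorname{cr}(U,U')\le4E\sum_u\psi(p_{j-1}(u))\deg_j(u)\le4\Xi_j+Cm_j(\Psi_{j-1}-\Psi_j)\log\Lambda.$$
Divide by $m_j$ and sum, using (18), $V_0=0$ and $9/160<1$. This gives
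$$\sum_{j=1}^JV_j/m_j\le CRw\log\Lambda.$$
Together with (14) and Cauchy-Schwarz, this proves (10). □

**Lemma 3.** *Some chain satisfies (10) with $\Gamma$ equal to the second term in (3).*

*Proof.* For each integer $m\ge2$ we define a *code* of $T$. It is a word of length at most $2|T|/m$ in an alphabet of at most $\Lambda(m)^3$ letters, and trees with equal codes satisfy
$$|T\vee T'|\le2m(|T|+|T'|).\tag{19}$$
Trees with fewer than $m$ leaves get the empty code, and (19) is clear for them.

*Marking.* The *rank* of a node with $l$ leaves below it is $\lfloor l/m\rfloor$. The ranks of two children sum to at most that of their parent. Mark the root, and every node whose rank is positive and smaller than its parent's. By induction, the subtree of a marked node of rank $r$ contains at most $2r-1$ marked nodes.

From a marked node $u$, descend through children of the same rank for as long as possible, and call the last node $\bar u$. At most $m-1$ leaves are left behind, so the descent has at most $m-1$ steps. The children of $\bar u$ of positive rank are marked.

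The *head* of a leaf is its lowest marked ancestor. The node $u$ is the head of at most $2m$ leaves. Indeed, if at most one child of $\bar u$ is unmarked, there are at most $2(m-1)$ such leaves. If both are unmarked, $u$ has rank 1.

*The code.* For each marked $u$, in depth-first order, record the difference between the shapes of $\bar u$ and $u$, the direction of the cut at $\bar u$, and which of its lower and upper halves are marked. This uses at most $4d\Lambda(m)\le\Lambda(m)^3$ letters. The code gives each marked node a binary address and determines its shape.

*Proof of (19).* Let $T,T'$ have the same code. Then a marked node of $T$ never crosses a marked node of $T'$. If one address is a prefix of the other, this holds because nodes with the same address have the same shape. Otherwise consider the nodes $\bar u,\bar u'$ at the longest common prefix. They are either disjoint, or equal and cut in the same direction, in which case the two marked nodes lie in opposite halves.

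Now let leaves $b\in T$ and $b'\in T'$ meet. Their heads $u,u'$ are nested, say $u'\subseteq u$. Any marked node of $T$ containing $u'$ meets $b$, and hence contains $u$. So $b'$ determines $u$, which leaves at most $2m$ choices for $b$. The other inclusion is symmetric, and (19) follows.

*The chain.* Let $M=\min(D,1/\varepsilon)\le n$, and choose $J$ with $2^{J-1}\le M<2^J$. For $1\le j<J$, let $\mathcal G_j$ be generated by the codes of $\widehat T$ for $m=2^j,\dots,2^{J-1}$.

Apply (11) and (19) to two conditionally independent copies of $\widehat T$. This gives $V_j\le CR2^jw$ for $j<J$. The same bound holds for $j=J$: apply (11) to $\widehat T$ and $T_0$, and note that $|\widehat T\vee T_0|\le D|\widehat T|$ and $\min(2\gamma DN,L_0)\le2Mw$.

A random word of mean length $l$ over $a$ letters has entropy at most $l\log(2a)+\log2$. Since $2^{J-1}\le N$, it follows for $0\le j<J$ that
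$$H_j\le CN\sum_{j\le i<J}2^{-i}\log\Lambda(2^i).$$
Hence $\sum_{j<J}\sqrt{2^jH_j}\le C\sqrt{N\Gamma}$, which implies both parts of (10). □

**Proof of Theorem 2.** Put $m=gk$, $t=2\kappa$ and $a=\sqrt{t/8}$.

*The distribution.* Let $r_1,\dots,r_m$ be the vectors $2^{-l}e_s$ with $1\le l\le k$ and $1\le s\le g$. Define $c_1,\dots,c_m$ likewise with $g<s\le2g$, and let $r_0=c_0=0$. The support consists of the points $x_{ij}=r_i+c_j$.

Each *grid point*, with $i,j\ge1$, has mass $\omega=n^{-1/2}$. The other $2m+1$ points are *anchors* and share the remaining mass equally. For a fixed $\theta\in\mathbb R^{m\times m}$ and large $n$, set
$$P(Y=1\mid x)=\frac12+\frac{\phi(x)}{2\sqrt{n\omega}},$$
where $\phi(x_{00})=0$, and $\phi(x_{i0})=a$, $\phi(x_{0j})=-a$, $\phi(x_{ij})=\theta_{ij}$ for $i,j\ge1$.

Rescale $f(x,1)$ to $v(x)$ in the same way. Rescale the frequency of label 1 among the $N_x$ observations at $x$ to $y^n_x$. Then
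$$2nL(f)=\sum_x\frac{P(x)}\omega\big(v(x)-\phi(x)\big)^2.$$
Up to a term common to all trees, $2n$ times the penalized criterion is
$$\sum_x\frac{N_x}{n\omega}\big(v(x)-y_x^n\big)^2+t|T|.$$

*The trees.* A cut on the path to the origin removes from the support what remains of one row, or what remains of one column, or nothing. Call $T$ *complete* if all $m$ rows and $m$ columns are removed in this way. They may be removed in any order that respects increasing $l$ within each direction.

For a complete tree, let $A(T)$ be the set of $(i,j)$ such that row $i$ is removed before column $j$. Let $\mathcal A$ be the family of these sets. Each $A\in\mathcal A$ is realized by a tree $T_A$ with $2m+1$ leaves, each containing one anchor. Let $v^A$ equal $a$ on $A$ and $-a$ on the rest of the grid. Giving each leaf of $T_A$ the value of its anchor yields $2nL(f)=\|\theta-v^A\|^2$.

Inside a removed row or column, each further cut separates at most one grid point from the anchor. So the set $I(T)$ of grid points whose leaf has no anchor has at most $|T|$ elements, each alone in its leaf.

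*The limit.* Let $n\to\infty$. On the grid, $N_x/(n\omega)\to1$, and $y^n$ converges in law to $y=\theta+Z$ with $Z$ standard Gaussian. At anchors, $N_x/(n\omega)\to\infty$ and $y_x^n\to\phi(x)$ in probability. The criterion of an incomplete tree therefore tends to infinity. For complete trees, the criterion and the rescaled excess loss on grid points outside $I(T)$ converge jointly to
$$\mathcal Q(T)=\sum_{x\notin I(T)}(y_x-v_x^{A(T)})^2+t|T|,\qquad\mathcal R(T)=\sum_{x\notin I(T)}(\theta_x-v_x^{A(T)})^2.$$
Let $\check T$, a function of $y$, minimize $\mathcal Q$. Two complete trees either have the same $I$ and the same $v^A$ outside it, or their values of $\mathcal Q$ differ by a nonconstant polynomial in $y$. Almost surely, all minimizers thus have the same $\mathcal R$. Skorokhod's representation and Fatou's lemma give
$$\liminf_n2n\,E\,L(\widehat f)\ge E_Z\mathcal R(\check T).\tag{20}$$

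*Averaging over $\theta$.* Let $\theta$ be standard Gaussian and independent of $Z$. Write $\theta(A)=\sum_{x\in A}\theta_x$ and $W=E\max_{A\in\mathcal A}\theta(A)$. Abbreviate $\check A=A(\check T)$ and $\check I=I(\check T)$.

Since $Ee^{y_x^2/8}=\sqrt2$, inequality (1) gives
$$E\sum_{T\text{ complete}}(16d)^{-|T|}\exp\Big(\tfrac18\sum_{x\in I(T)}y_x^2\Big)\le1.$$
By Jensen's inequality and (5), $E\sum_{\check I}y_x^2\le\frac t8E|\check T|$. Comparison of $\check T$ with $T_{\check A}$ gives
$$t(|\check T|-2m-1)\le2\sum_{\check I}y_x^2+2a^2|\check T|.$$
Hence $E|\check T|\le6m$. Given $y$, each $\theta_x$ has mean $y_x/2$ and variance $1/2$. Therefore
$$E\sum_{\check I}(\theta_x-v_x^{\check A})^2\le\Big(\frac t{16}+\frac t4+\frac12\Big)6m\le2tm,\qquad E\,\theta(\check A)=\tfrac12E\,y(\check A)\le\frac W{\sqrt2}.$$
Now $\|\theta-v^A\|^2+4a\,\theta(A)$ does not depend on $A$. Also $\varepsilon E\min_A\|\theta-v^A\|^2\le\varepsilon(1+a^2)m^2\le tm$. Since $4(1-2^{-1/2})>1$, we conclude that
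$$E\Big[\mathcal R(\check T)-(1+\varepsilon)\min_A\|\theta-v^A\|^2-\alpha t(2m+1)\Big]\ge aW-6\alpha tm.\tag{21}$$

Fix an admissible order of the columns. Each of the $g$ groups of $k$ rows can be interleaved with it independently of the others. Lemma 4 below then gives $W\ge cm\sqrt g\log^{3/4}(2k)$. So the right side of (21) is positive under (5), if the constant there is small enough. For some fixed $\theta$, the expectation over $Z$ in (21) is therefore positive, and (20) finishes the proof. □

The last lemma is a discrete form of the Dudley-Shor bound [11, 17].

**Lemma 4.** *Let $\theta$ be a standard Gaussian $k\times m$ array with $k\le m$. For nondecreasing $h$, put $A_h=\{(i,j):i/k\le h(j/m)\}$. Then*
$$E\max_h\theta(A_h)\ge c\sqrt{km}\,\log^{3/4}(2k).$$

*Proof.* For $k<32$, use the empty and full sets. Otherwise let $r=\lfloor\log_{32}k\rfloor$ and $\eta=(8r)^{-1/2}$, and start from $h_0(x)=x$.

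At level $l=0,\dots,r-1$, divide $[0,1]$ into $16^l$ equal intervals $I$. Call $I$ *active* if the slope of $h_l$ on it lies in $[\frac12,\frac32]$. For active $I$, let $B_I$ be the set of $(i,j)$ with $j/m$ in the middle half of $I$ and $|i/k-h_l(j/m)|\le\eta|I|/8$. Since $k\eta|I|\ge4$, we have $|B_I|\ge km\eta|I|^2/32$. On active intervals put
$$h_{l+1}(x)=h_l(x)+\operatorname{sign}(\theta(B_I))\,\eta\operatorname{dist}(x,\partial I),$$
and elsewhere put $h_{l+1}=h_l$. All slopes remain positive.

On the middle half of $I$, this step moves the graph by at least $\eta|I|/4$. Later steps move it by at most $\eta|I|/30$ in total, and later sets $B_{I'}$ lie within $\eta|I|/128$ of their graphs. So the sets $B_I$ are disjoint. Moreover, $A_{h_r}$ contains $B_I$ if $\theta(B_I)>0$ and avoids it otherwise.

Each step thus examines new independent entries, and entries never examined have conditional mean zero. Hence
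$$E\,\theta(A_{h_r})=E\sum_{I\text{ active}}\sqrt{|B_I|/(2\pi)}.$$
The slope at a fixed non-dyadic point is a martingale started at 1, with steps at most $\eta$. By Chebyshev's inequality, each interval is active with probability at least $1-4r\eta^2=\frac12$. The expectation is therefore at least $c\,r\sqrt{km\eta}$, which is of order $\sqrt{km}\,r^{3/4}$. □
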